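# Locally Private Hypothesis Selection with Many Samples per User: From $k$ Users to $\log k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Pour, Ashtiani and Asoodeh showed that selecting among $k$ distributions under $\varepsilon$-local differential privacy, with additive error $\alpha$, takes $\Theta(k/(\alpha^2\varepsilon^2))$ samples. Their users hold one sample each, so the bound does not say whether the linear cost is paid in data or in people.

We determine how many users are needed when each holds $m$ samples, all protected together. For $\varepsilon\le1$, failure probability $\beta$, and any fixed approximation factor $3+\eta$, the answer is

$$\Theta\left(\frac1{\varepsilon^2}\left(\frac{k\log(1/\beta)}{e^{\Theta(m\alpha^2)}-1}+\log\frac k\beta\right)\right).$$

The number of users first falls like $1/m$ and then exponentially in $m$. It reaches $O(\log k/\varepsilon^2)$ when $m$ is a constant multiple of the non-private sample complexity. Each user sends one bit, and different users may sample from different distributions.

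For $m\ge32\log k/\alpha^2$, we also obtain the optimal factors $3$ (proper) and $2$ (improper) in a single round with $O(\log(k/\beta)/(\alpha^2\varepsilon^2))$ users. Our main tool lets $O(\log g/\varepsilon^2)$ users decide all comparisons among $g$ hypotheses, even if they disagree about which hypothesis is best.

## 1 Introduction

In hypothesis selection, a learner knows a class $\mathcal F$ of $k$ distributions and must find a member that fits the data nearly as well as the best one. The sample complexity is logarithmic in $k$ without privacy [DL01] and under central differential privacy [BKSW19]. Under local differential privacy (LDP) it is linear in $k$ [DR19, GKK+20, PAA24]. This largely rules out the main use of hypothesis selection, in which $\mathcal F$ is an exponentially large cover of a statistical model.

The optimal local algorithm of Pour, Ashtiani and Asoodeh [PAA24] rests on the observation that only a few of its comparisons are *critical* to its success. The algorithm cannot tell which ones these are, so it still assigns fresh users to every comparison. A user who holds many samples, however, can examine many comparisons before she says anything. We study how much this helps.

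### 1.1 Hypothesis selection with many samples per user

We write $d$ for the total variation distance.

**Definition 1.1 (User-Level Hypothesis Selection).** A *population* $\mathcal H$ is a probability measure on distributions. Each of $n$ users independently draws $h\sim\mathcal H$ and then holds $m$ i.i.d. samples from $h$. Let

$$L(f)=\mathbb E_{h\sim\mathcal H}\,d(h,f),\qquad \mathrm{OPT}=\min_{f\in\mathcal F}L(f).$$

A selector has approximation factor $C$, accuracy $\alpha$ and failure probability $\beta$ if, for every $\mathcal F$ and $\mathcal H$, its output satisfies $L(\hat f)\le C\cdot\mathrm{OPT}+\alpha$ with probability at least $1-\beta$. We require $\hat f\in\mathcal F$ unless the selector is called *improper*.

We call the users *identical* if $\mathcal H$ is concentrated on a single $h$. Identical users with $m=1$ give the usual problem.

**Theorem 1.2 (Informal, [GKK+20, PAA24]).** *For identical users with $m=1$, $\varepsilon<1$ and constant $\beta$, approximation factor $9$ is achievable under $\varepsilon$-LDP with $O(k/(\alpha^2\varepsilon^2))$ users, and this number is optimal.*

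More samples per user make each comparison cheaper. But a tournament that assigns fresh users to each comparison needs $\Omega(k)$ users however large $m$ is. This suggests the following question.

> Can users with several samples locate the critical comparisons themselves? How does the number of users depend on $m$, and when does it become logarithmic in $k$?

Even when each user can solve the problem alone, it is not enough to take a vote. Many hypotheses may be acceptable, so the votes may be spread too thinly for any of them to survive the privacy noise.

### 1.2 Results and discussion

Throughout, $k\ge2$, $\varepsilon\in(0,1]$, $\alpha\in(0,1/6]$ and $\beta\in(0,1/3]$. Define

$$\Phi(\tau)=\frac1{\varepsilon^2}\left(\frac{k\log(1/\beta)}{e^{\tau}-1}+\log\frac k\beta\right).$$

**Theorem 1.3 (Informal Version of Theorems 4.3 and 6.1).** *For each fixed $\eta>0$, there is a user-level $\varepsilon$-LDP selector with factor $3+\eta$ that needs $O(\Phi(m\alpha^2/144))$ users. Every selector needs $\Omega(\Phi(36m\alpha^2))$ users, whatever its approximation factor and even if the users are identical.*

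The bounds match up to constant factors in $n$ and $m$. Table 1 shows the resulting regimes.

**Corollary 1.4.** *For constant $\beta$ and $\eta$ and large $k$, the number of samples per user at which $O(\log k/\varepsilon^2)$ users become sufficient is $\Theta(\log k/\alpha^2)$.*

| Result | Samples per user | Factor | $\varepsilon^2\times$ users |
|---|---|---|---|
| [PAA24] | $1$ | $9$ | $\Theta(k/\alpha^2)$ |
| Theorem 1.3 | $m\le1/\alpha^2$ | $3+\eta$ | $\Theta(k/(m\alpha^2))$ |
| Theorem 1.3 | $m\ge1/\alpha^2$ | $3+\eta$ | $\Theta(ke^{-\Theta(m\alpha^2)}+\log k)$ |
| Theorem 1.3 | $m\ge144\log k/\alpha^2$ | $3+\eta$ | $\Theta(\log k)$ |
| Theorem 5.1 (one round) | $m\ge32\log k/\alpha^2$ | $3$, or $2$ if improper | $O(\log k/\alpha^2)$ |

*Table 1: Number of users for constant $\beta$ and $\eta$.*

**Approximation factor.** Even without privacy, factors below $3$, or below $2$ for improper selectors, require a sample size that grows with the domain (see [BKM19, AACS26]). The slack $\eta$ in Theorem 1.3 is also necessary. Factor exactly $3$ requires $\Omega(1/(\alpha\varepsilon^2))$ users for every $m$, already when $k=2$ (Theorem 6.2). That proof uses non-identical users, and we do not know whether the slack is needed for identical ones.

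**High probability bound.** The dependence on $\beta$ is optimal for every $m$. For comparison, the bound of [PAA24] for $m=1$ scales with $\log^2(1/\beta)$.

**The cover method.** Suppose a model has an $\alpha$-cover of size $e^H$. Then it can be learned agnostically, with additive error $O(\alpha)$ and constant confidence, from $O(H/\varepsilon^2)$ users who hold $O(H/\alpha^2)$ samples each.

**The role of geometry.** Extra samples do not help with arbitrary selection problems in this model. If each user's $h$ is a point mass, then $m$ samples are worth one. Finding the largest of $k$ population means therefore takes $\Omega(k)$ users for every $m$ [DR19]. Our algorithm avoids this obstacle because total variation distances can be sketched with single bits.

**Number of rounds.** Theorem 1.3 uses $O(k)$ rounds when $m$ is small, far more than the $O(\log\log k)$ of [PAA24]. It uses $O(\log(k/\beta))$ rounds once $m\ge144\log k/\alpha^2$. Our protocols use public randomness, and we make no claims about running time.

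### 1.3 Related work

Locally private hypothesis selection was introduced by Gopi et al. [GKK+20]. The interactive sample complexity was settled in [PAA24], and Kamath et al. [KPRW25] gave a non-interactive algorithm with $\tilde O(k^{3/2})$ users. All three papers take $m=1$. Ghazi et al. [GKK+23] study user-level hypothesis selection in the central model.

User-level LDP has been studied for discrete distribution estimation [ALS23], uniformity testing [CGS25], and mean and density estimation [KBY24]. In particular, Kent, Berrett and Yu [KBY24] found that sparse mean estimation escapes its polynomial dependence on the dimension once each user has enough samples to find the support.

The closest general technique is due to Ghazi, Kumar and Manurangsi [GKM21]. They use shared randomness to make many users compute exactly the same answer, which few users can then report. The private selector of [BKSW19] can be put in this form by the privacy-to-replicability reduction of Bun et al. [BGH+23]. That route needs identical users and a value of $m$ quadratic in $\log k$. To our knowledge, no earlier result gives the optimal threshold, or the trade-off below it, for general classes.

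We use several existing ideas and credit them where they appear. The main ones are the elimination rule of Mahalanabis and Štefankovič [MS08] and the improper learners of [BKM19, KST26, AAC+26].

## 2 Preliminaries

**Notation.** Logarithms are natural. We write $f[T]=\mathbb E_{x\sim f}T(x)$ and identify sets with their indicators. The members of $\mathcal F$ are distinct. The domain $\mathcal X$ is finite, which loses no generality (Appendix A.1), and no bound depends on its size.

### 2.1 User-level local privacy

In a protocol, users post discrete messages. Each message depends on the sender's data and private randomness, on the public randomness, and on earlier messages. The *transcript* consists of the messages and the public randomness. The protocol is *user-level $\varepsilon$-LDP* if replacing all $m$ samples of one user changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

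Our lower bounds allow users to speak repeatedly. In our algorithms each user speaks once. She computes a bit $z\in\{\pm1\}$ and applies randomized response [War65], flipping it with probability $1/(e^\varepsilon+1)$. This guarantees privacy.

The server multiplies the message by $c_\varepsilon=(e^\varepsilon+1)/(e^\varepsilon-1)\le3/\varepsilon$. We call the result a *report* of $z$. It has mean $z$ and absolute value $c_\varepsilon$.

### 2.2 Existing tools

**Farthest-pair elimination** [MS08]. Repeatedly compare the two remaining hypotheses that are farthest apart, and discard the loser. Suppose that $f^*$ beats every hypothesis at distance more than $D$ from it. Then $f^*$ can be discarded only when the remaining set has diameter at most $D$, so the survivor is within $D$ of $f^*$.

**Proxies.** Bousquet, Kane and Moran [BKM19] proposed learning a distribution that is nearly as close to each hypothesis as $h$ is. The optimal rate was obtained with multiplicative weights by Kale, Shaeiri and Talwar [KST26] and by Aamand et al. [AAC+26]. We need the following version of their result, proved in Appendix A.2 for completeness.

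**Lemma 2.1 (Proxy).** *Let $B$ be a finite set of distributions. From $m$ samples of $h$ one can compute a distribution $Q$, called the proxy, such that*

$$\mathbb E\,d(Q,f)\le d(h,f)+\sqrt{2\log|B|/m}\qquad\text{for every } f\in B.$$

Averaging over $h\sim\mathcal H$ shows that a user's proxy satisfies

$$r(f):=\mathbb E\,d(Q,f)\le L(f)+\sqrt{2\log|B|/m}.\tag{2.1}$$

## 3 Elimination with critical batches

By Lemma 2.1, one user can handle $e^{\Theta(m\alpha^2)}$ hypotheses at once. We therefore replace single comparisons by batches. Fix $\eta\in(0,1]$.

**Definition 3.1 (Referee).** A *$\delta$-referee* for a batch $B\subseteq\mathcal F$ is a protocol on fresh users that names a winner for every pair in $B$, with the following guarantee. For each $f^*\in B$, with probability at least $1-\delta$, $f^*$ beats all $f\in B$ with $d(f,f^*)>(2+\eta)L(f^*)+\alpha$.

There are two difficulties in running farthest-pair elimination with a referee.

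First, a batch must be chosen before its outcomes are known. We show that $2s^2$ hypotheses contain every pair that the next $s$ steps could compare. The construction adapts Buss's kernel for vertex cover [BG93].

Second, call a batch *critical*, in the spirit of [PAA24], if it contains the best hypothesis. Every batch may be critical, and a union bound over them would cost a factor of $\log k$. Instead, a hypothesis earns a small credit whenever it enters a batch, and uses it to pay for occasional wrong verdicts. Assadi and Wang [AW20] use a related budget to protect the best coin in a stream.

**Algorithm 1: Batch Elimination** (with an integer parameter $1\le s\le k$).

List all pairs of $\mathcal F$ in a fixed order of non-increasing distance. Let $A=\mathcal F$, and give each hypothesis a balance of $1$. While $|A|\ge2$, run the following *phase*.

1. Scan the pairs contained in $A$ in order. Keep a pair unless one of its members already belongs to $s$ kept pairs. Stop when $s^2$ pairs are kept or the list ends. Let $B$ be the union of the kept pairs.
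2. Add $1/(4s)$ to the balance of each member of $B$.
3. Run a $\delta$-referee on $B$, with $\delta=\beta/(12s^2)$.
4. Repeat $s$ times, or until $|A|=1$: take the first pair contained in $A$ and subtract $1$ from its loser's balance. Remove the loser from $A$ if its balance is now at most $0$.

Return the remaining member of $A$.

**Theorem 3.2 (Analysis of Algorithm 1).** *Every pair used in Step 4 lies in $B$, and $|B|\le2s^2$. There are at most $5k/s$ phases. For each $f^*\in\mathcal F$, with probability at least $1-\beta$, the output satisfies*

$$d(\hat f,f^*)\le(2+\eta)L(f^*)+\alpha.$$

The proof is in Appendix B.

## 4 A user-optimal algorithm for hypothesis selection

We give one referee for small $m$ and another for large $m$. The proofs are in Appendix C.

### 4.1 A referee for two hypotheses

For a pair $\{f,f'\}$, each user computes the fraction of her samples in the Scheffé set $\{x:f(x)>f'(x)\}$. She clips this fraction to a short interval, which reduces the privacy noise. The server sets its threshold using the exact means of the clipped statistic under $f$ and $f'$.

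**Theorem 4.1.** *For $\delta\le1/3$, every pair has a $\delta$-referee that uses*

$$O\left(\Big(1+\frac1{m\alpha^2}\Big)\frac{\log(1/\delta)}{\eta^3\varepsilon^2}\right)\ \text{users.}$$

### 4.2 A referee for large batches

The averages in (2.1) satisfy $r(f)+r(f')\ge d(f,f')$. Ranking by $r$ would therefore give a referee, as with the scores of [AAC+26]. But estimating $r$ directly to accuracy $\alpha$ costs a factor $1/\alpha^2$ in users. To avoid this, we work at a scale $\sigma$ adapted to the data. Define

$$\phi_\sigma(x)=1-e^{-x/\sigma},\qquad V_\sigma(f)=\mathbb E\,\phi_\sigma(d(Q,f)),\qquad \kappa(\sigma)=\mathbb E\,\phi_\sigma(d(Q,P')).$$

Here $Q'$ is an independent copy of $Q$, and $P'$ is a member of $B$ nearest to $Q'$.

One hashed bit from a user gives an unbiased estimate of $V_\sigma(f)$ for all $f$ at once. The single number $\kappa(\sigma)$ measures how much users disagree at scale $\sigma$. It is cheap enough to estimate that it can guide a search over scales.

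**Algorithm 2: Scale-Adaptive Referee.** Let $\theta=\eta^2/144$ and $\xi=\theta\eta/20$. Let $\sigma_1<\dots<\sigma_N$ be the distinct values of $d(f,f')/\theta$ over pairs in $B$.

1. Run the noisy search of Lemma C.2 on $\kappa$ to obtain indices $j_1\le j_2$.
2. For $\sigma\in\{\sigma_{j_1},\sigma_{j_2}\}$ and all $f\in B$, compute estimates $\hat V_\sigma(f)$ with accuracy $\xi$ and total failure probability $\delta/2$.
3. Take $\sigma=\sigma_{j_1}$ if $\min_f\hat V_{\sigma_{j_1}}(f)\le5\theta$, and $\sigma=\sigma_{j_2}$ otherwise. Let $f_0$ minimize $\hat V_\sigma$.
4. In a pair at distance at most $\eta\sigma/3$, the member with smaller $\hat V_\sigma$ wins. In any other pair, the member closer to $f_0$ wins. Break ties arbitrarily.

**Theorem 4.2 (Analysis of Algorithm 2).** *Suppose that users hold independent copies of a random distribution $Q$, and let $r(f)=\mathbb E\,d(Q,f)$. Algorithm 2 uses $O(\log(|B|/\delta)/(\eta^6\varepsilon^2))$ users and $O(\log(|B|/\delta))$ rounds. For each $f^*\in B$, with probability at least $1-\delta$, $f^*$ beats all $f\in B$ with $d(f,f^*)>(2+\eta)r(f^*)$.*

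This guarantee has no additive error. In the large-batch referee, $\alpha$ enters only through (2.1).

### 4.3 The complete algorithm

Let $\tau=m\alpha^2$.

- If $\tau<72$, run Algorithm 1 with $s=1$ and the referee of Theorem 4.1.
- Otherwise, run it with $s=\min\{k,\lfloor e^{\tau/72}\rfloor\}$. In each phase, users compute proxies for the current batch, and Algorithm 2 acts as the referee.

**Theorem 4.3.** *This algorithm is user-level $\varepsilon$-LDP and takes one bit from each of $O(\eta^{-6}\,\Phi(m\alpha^2/144))$ users. With probability at least $1-\beta$, it returns $\hat f\in\mathcal F$ with $L(\hat f)\le(3+\eta)\mathrm{OPT}+\alpha$.*

## 5 Selection in a single round

When $\mathcal F$ fits in one batch, a factor $1/\alpha^2$ in the number of users removes both the slack $\eta$ and the interaction.

**Theorem 5.1.** *Let $m\ge32\log k/\alpha^2$. There is a non-interactive user-level $\varepsilon$-LDP protocol that takes one bit from each of $O(\log(k/\beta)/(\alpha^2\varepsilon^2))$ users. It returns $\hat f\in\mathcal F$ and a distribution $\hat q$ such that, with probability at least $1-\beta$,*

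$$L(\hat f)\le3\,\mathrm{OPT}+\alpha\qquad\text{and}\qquad L(\hat q)\le2\,\mathrm{OPT}+\alpha.$$

The proof is in Appendix D.

## 6 Lower bounds

Both bounds hold under arbitrary interaction and are proved in Appendix E.

**Theorem 6.1.** *There is a class of $k$ distributions with the following property. Suppose that the users are identical and $h\in\mathcal F$. Any user-level $\varepsilon$-LDP protocol whose output is within $\alpha$ of $h$ with probability at least $1-\beta$, for every such $h$, needs $\Omega(\Phi(36m\alpha^2))$ users.*

**Theorem 6.2.** *Let $0\le\eta\le1/8$ and $\alpha\le1/64$. For every $m$, there is a class of two distributions on which any user-level $\varepsilon$-LDP selector with factor $3+\eta$ needs $\Omega(\min\{\eta^{-2},\alpha^{-1}\}/\varepsilon^2)$ users.*

## A Miscellaneous facts

### A.1 General domains

Let $\nu$ be the average of the hypotheses, so that $0\le df/d\nu\le k$ for all $f\in\mathcal F$. Choose a finite partition that refines all Scheffé sets and on whose cells every $df/d\nu$ varies by at most $\alpha/2$. Users replace each sample by its cell.

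This preserves distances within $\mathcal F$ and does not increase any $L(f)$. Our proofs bound $d(\hat f,f^*)$ in terms of $L(f^*)$ for an arbitrary fixed $f^*\in\mathcal F$, so these bounds transfer to the original domain.

An improper output is lifted back by spreading the mass of each cell according to $\nu$, using any fixed distribution on a $\nu$-null cell. Lifting preserves distances, and the lift of a coarsened hypothesis is within $\alpha/2$ of the original. Thus lifting adds at most $\alpha/2$ to $d(\hat q,f^*)$.

### A.2 Proof of Lemma 2.1

Assume $|B|\ge2$ and let $\lambda=\sqrt{2\log|B|/m}$. Before seeing the sample $x_t$, form the probability weights $w_t(f)\propto\exp(\lambda\sum_{i<t}\gamma_i(f))$, with gains $\gamma_i$ defined below. Let $(q_t,(T_{t,f})_f)$ be a saddle point of

$$\min_q\ \max_{T_f:\mathcal X\to[0,1]}\ \sum_{f\in B}w_t(f)\,\big(f[T_f]-q[T_f]\big),$$

where $q$ ranges over distributions. Set $\gamma_t(f)=T_{t,f}(x_t)-q_t[T_{t,f}]\in[-1,1]$.

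Since $q_t$ is a best response, $\sum_fw_t(f)\gamma_t(f)\le0$ for every value of $x_t$. Hoeffding's lemma gives $\sum_fw_t(f)e^{\lambda\gamma_t(f)}\le e^{\lambda^2/2}$. Multiplying over $t$ shows that, for every $f$,

$$\sum_{t=1}^m\gamma_t(f)\le\frac{\log|B|}\lambda+\frac{m\lambda}2=\sqrt{2m\log|B|}.$$

The weights are positive and the tests are a best response, so $f[T_{t,f}]-q_t[T_{t,f}]=d(q_t,f)$. Hence

$$\mathbb E[\gamma_t(f)\mid x_1,\dots,x_{t-1}]=d(q_t,f)-\big(f[T_{t,f}]-h[T_{t,f}]\big)\ge d(q_t,f)-d(h,f).$$

By convexity of $d(\cdot,f)$, the distribution $Q=\frac1m\sum_tq_t$ satisfies the claim. ∎

## B Analysis of Theorem 3.2 (Batch elimination)

### B.1 The batch contains every pair that is used

At most $s^2$ pairs are kept, so $|B|\le2s^2$. Let $A$ denote the remaining set at the start of a phase. At any iteration of Step 4, the set $R$ removed so far in this phase has $|R|\le s-1$. The pair $e$ used in this iteration is the first pair of $A$ that is disjoint from $R$.

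Every earlier pair of $A$ meets $R$, and each member of $R$ belongs to at most $s$ kept pairs. So at most $s(s-1)<s^2$ pairs are kept before $e$, and the scan reaches $e$.

Suppose that $e$ is rejected. Then some $f\in e$ belongs to $s$ earlier kept pairs. Since $f\notin R$, its $s$ distinct partners all lie in $R$, which is impossible. Hence $e\subseteq B$.

### B.2 Number of phases

A hypothesis is charged only when its balance is positive, so all balances stay above $-1$. Their sum over $\mathcal F$ starts at $k$ and stays above $-k$.

Each phase other than the last adds at most $2s^2/(4s)=s/2$ to this sum and subtracts $s$. There are therefore at most $4k/s+1\le5k/s$ phases.

### B.3 TV guarantee of the returned distribution

Fix $f^*$ and let $D_0=(2+\eta)L(f^*)+\alpha$. Call a phase *critical* if $f^*\in B$. Call a critical phase *faulty* if the referee declares $f^*$ the loser of some pair at distance more than $D_0$.

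Let $X_j$ indicate that the $j$-th critical phase exists and is faulty, and let $S_j=X_1+\dots+X_j$. Each phase uses fresh users, so $\Pr[X_j=1\mid X_1,\dots,X_{j-1}]\le\delta$.

Put $a=1/(4s^2)$ and $\lambda=a/\delta=3/\beta$. Since $1+\delta\lambda\le e^a$, the process $\lambda^{S_j}e^{-aj}$ is a nonnegative supermartingale starting at $1$. If $S_j>aj$, then $S_j\ge1$ and the process is at least $(\lambda/e)^{S_j}\ge\lambda/e$. Ville's inequality gives

$$\Pr[\exists j:\ S_j>aj]\le e/\lambda\le\beta.$$

Assume that $S_j\le aj$ for all $j$. There are two cases.

**Case 1: $f^*$ is charged for some pair at distance at most $D_0$.** That pair is a farthest pair of the current set $A$, and $f^*\in A$. So every member of $A$, including the eventual output, is within $D_0$ of $f^*$.

**Case 2: this never happens.** Then $f^*$ is charged only in faulty phases, at most $s$ times in each. Throughout Step 4 of the $j$-th critical phase, its balance is at least $1+j/(4s)-sS_j\ge1$. So it is never removed, and $\hat f=f^*$. ∎

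## C Missing proofs from Section 4

We repeatedly use the inequality $1/(2+\eta)\le1/2-\eta/6$, valid for $\eta\in(0,1]$.

### C.1 Proof of Theorem 4.1

Let $D=d(f,f')$. If $D\le\alpha$, any verdict is valid, so assume $D>\alpha$. Let $S=\{x:f(x)>f'(x)\}$, $a=f'[S]$ and $b=f[S]=a+D$. Put $w=\sqrt{6/(\eta m)}$, and let $\operatorname{clip}$ be the projection onto $[a-w,b+w]$. Define

$$\mu(p)=\mathbb E\operatorname{clip}\big(\mathrm{Bin}(m,p)/m\big).$$

With $Y\sim\mathrm{Bin}(m-1,p)$, differentiation gives

$$\mu'(p)=m\,\mathbb E\left[\operatorname{clip}\Big(\frac{Y+1}m\Big)-\operatorname{clip}\Big(\frac Ym\Big)\right]\in[0,1].$$

Let $p\in[a,b]$. Since $1/m\le w/2$, neither term is clipped when $|Y-\mathbb EY|\le mw/2$. By Chebyshev's inequality, this event fails with probability at most $1/(mw^2)=\eta/6$. Thus $\mu(b)-\mu(a)\ge(1-\eta/6)D$.

Each user clips the fraction of her samples that lie in $S$. The mean of this statistic is $\bar\mu=\mathbb E_{h\sim\mathcal H}\,\mu(h[S])$. As $\mu$ is $1$-Lipschitz,

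$$|\bar\mu-\mu(b)|\le L(f)\qquad\text{and}\qquad|\bar\mu-\mu(a)|\le L(f').$$

If $D>(2+\eta)L(f)$, then

$$\bar\mu-\frac{\mu(a)+\mu(b)}2>\Big(\frac12-\frac\eta{12}\Big)D-\Big(\frac12-\frac\eta6\Big)D=\frac{\eta D}{12}.$$

The symmetric statement holds for $f'$. It therefore suffices to estimate $\bar\mu$ to within $\eta D/12$, and to declare $f$ the winner if the estimate exceeds $(\mu(a)+\mu(b))/2$.

Each user rounds her statistic without bias to an endpoint of $[a-w,b+w]$ and reports which endpoint she obtained. By Hoeffding's inequality,

$$O\left(\frac{(D+2w)^2\log(1/\delta)}{\eta^2D^2\varepsilon^2}\right)$$

users suffice. Since $D>\alpha$, this is within the stated bound. ∎

### C.2 Proof of Theorem 4.2

The hash in the next lemma is a continuous form of the parity sketch of [KOR00].

**Lemma C.1.** *Fix $\sigma>0$.*

1. *With $O(\log(|B|/\delta)/(\xi^2\varepsilon^2))$ users, one round estimates all $V_\sigma(f)$, $f\in B$, to within $\xi$ with probability at least $1-\delta/4$.*
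2. *With $O(1/(\theta^2\varepsilon^2))$ users, one round estimates $\kappa(\sigma)$ to within $\theta$ with probability at least $0.99$.*

*Proof.* For each $x\in\mathcal X$, publicly draw an independent Poisson process $\Pi_x$ on $[0,1]$ with rate $1/(4\sigma)$. For a distribution $q$, let

$$\chi(q)=(-1)^{\sum_x|\Pi_x\cap[0,q(x)]|}.$$

Then $\chi(q)\chi(q')=(-1)^Z$, where $Z$ is Poisson with mean $\|q-q'\|_1/(4\sigma)=d(q,q')/(2\sigma)$. Hence

$$\mathbb E\,\chi(q)\chi(q')=e^{-d(q,q')/\sigma}.$$

For the first claim, each user receives an independent hash $\chi$ and reports $\chi(Q)$. The server can compute $\chi(f)$ for every $f\in B$. The product of the report and $\chi(f)$ has mean $1-V_\sigma(f)$ and absolute value $c_\varepsilon$. Apply Hoeffding's inequality and a union bound over $B$.

For the second claim, give one hash to two blocks of $\lceil c_\varepsilon^2\rceil$ users. Users in the first block report the hash of their own copy of $Q$. Users in the second block report the hash of the member of $B$ nearest to their copy.

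Given the hash, the two block averages are independent, and each has second moment at most $2$. So their product has mean $1-\kappa(\sigma)$ and variance at most $4$. Average $\lceil400/\theta^2\rceil$ independent repetitions and apply Chebyshev's inequality. ∎

The next lemma is a multiplicative-weights noisy binary search (compare [KK07]). It tolerates arbitrary answers inside the target interval.

**Lemma C.2.** *Suppose that $\kappa(\sigma_N)\le2\theta$. Let $a$ be the least index with $\kappa(\sigma_a)\le4\theta$, and let $b\ge a$ be the least index with $\kappa(\sigma_b)\le2\theta$. Using $O(\log(2N/\delta))$ estimates from Lemma C.1(2), one can find $j_1\le j_2$ such that, with probability at least $1-\delta/2$, at least one of them lies in $[a,b]$.*

*Proof.* Give each index weight $1$. Repeat the following $M$ times, where $M$ is a multiple of $3$.

- Choose a weighted median $j$, so that $\{i\le j\}$ and $\{i\ge j\}$ each carry at least half of the total weight.
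- Estimate $\kappa(\sigma_j)$. If the estimate exceeds $3\theta$, halve the weights of all $i\le j$. Otherwise halve those of all $i\ge j$.

Each step removes at least a quarter of the total weight, so the final total is at most $N(3/4)^M$.

Let $M_1$ count the steps with $j\in[a,b]$, and let $M_2$ count the steps whose estimate has error more than $\theta$. Since $\kappa$ is non-increasing, the weight of $a$ is not halved in any other step. Thus $2^{-M_1-M_2}\le N(3/4)^M$, which gives

$$M_1+M_2\ge0.41M-\log_2N.$$

For a sufficiently large $M=O(\log(2N/\delta))$, we have $\log_2N\le0.03M$. By Azuma's inequality, we also have $M_2\le0.03M$ with probability at least $1-\delta/2$. In that case $M_1>M/3$.

Sort the $M$ queried indices, with repetitions. Those in $[a,b]$ occupy more than $M/3$ consecutive positions, so they include position $M/3$ or position $2M/3$. Return the indices in these two positions. ∎

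The bounds on users and rounds in Theorem 4.2 follow from the two lemmas and $N\le|B|^2$. It remains to prove correctness.

Fix $f^*\in B$ and write $r=r(f^*)$. Let $D^*$ be the smallest distance $d(f,f^*)$, $f\in B$, that exceeds $(2+\eta)r$. If there is none, there is nothing to prove.

**The selected scale.** We have $d(Q',P')\le d(Q',f^*)$, so the triangle inequality gives $\mathbb E\,d(Q,P')\le3r$. Also, $\kappa(\sigma)=\mathbb E\,V_\sigma(P')$ and $\phi_\sigma(x)\le x/\sigma$. Therefore

$$\min_{f\in B}V_\sigma(f)\le\kappa(\sigma)\le3r/\sigma.\tag{C.1}$$

The value $D^*/\theta$ is one of the listed scales, and (C.1) gives $\kappa(D^*/\theta)\le3\theta/2$. So Lemma C.2 applies, and $\sigma_b\le D^*/\theta$.

Assume that Steps 1 and 2 succeed, which happens with probability at least $1-\delta$. By (C.1), any returned index in $[a,b]$ has $\min_f\hat V(f)\le4\theta+\xi\le5\theta$ at its scale.

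If $j_1\in[a,b]$, then Step 3 chooses $j_1$. Otherwise $j_2\in[a,b]$ and $j_1\le j_2\le b$, and Step 3 chooses $j_1$ only if it passes the test. In all cases the chosen index is at most $b$ and $\hat V_\sigma(f_0)\le5\theta$. Hence

$$\sigma\le D^*/\theta\qquad\text{and}\qquad V_\sigma(f_0)\le6\theta.\tag{C.2}$$

Now take $f\in B$ with $D=d(f,f^*)>(2+\eta)r$. Then $D\ge D^*\ge\theta\sigma$ and $r<(1/2-\eta/6)D$.

**Case 1: $D\le\eta\sigma/3$.** The function $\phi_\sigma$ is increasing and subadditive, so $V_\sigma(f)+V_\sigma(f^*)\ge\phi_\sigma(D)$. Using $V_\sigma(f^*)\le r/\sigma$ and $1-e^{-x}\ge x-x^2/2$, we get

$$V_\sigma(f)-V_\sigma(f^*)\ge\frac D\sigma\Big(1-\frac\eta6\Big)-\frac D\sigma\Big(1-\frac\eta3\Big)\ge\frac{\theta\eta}6>2\xi.$$

Thus $\hat V_\sigma(f^*)<\hat V_\sigma(f)$, and $f^*$ wins.

**Case 2: $D>\eta\sigma/3$.** Here $\phi_\sigma(D)\ge1-e^{-\eta/3}\ge\eta/4$. Since $\phi_\sigma$ is concave and increasing, $\min\{x,D\}\le D\,\phi_\sigma(x)/\phi_\sigma(D)$ for all $x\ge0$. By (C.2),

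$$\mathbb E\min\{d(Q,f_0),D\}\le\frac{24\theta D}\eta=\frac{\eta D}6.$$

The triangle inequality now gives

$$\min\{d(f^*,f_0),D\}\le r+\eta D/6<D/2.$$

So $d(f^*,f_0)<D/2<d(f,f_0)$, and $f^*$ wins. ∎

### C.3 Proof of Theorem 4.3

Privacy holds because each user sends a single randomized response.

**Case 1: $\tau<72$.** Each batch is a pair. By Theorems 3.2 and 4.1, the number of users is $O(k\log(1/\beta)/(\eta^3\tau\varepsilon^2))$. This is within the stated bound because $e^{\tau/144}-1\le\tau/72$.

**Case 2: $\tau\ge72$.** Each batch has $|B|\le2s^2\le2e^{\tau/36}\le e^{\tau/18}$. Then (2.1) gives $r(f)\le L(f)+\alpha/3$, and so

$$(2+\eta)r(f)\le(2+\eta)L(f)+\alpha.$$

By Theorem 4.2, Algorithm 2 is a $\delta$-referee. The total number of users is

$$O\left(\frac ks\cdot\frac{\log(s/\beta)}{\eta^6\varepsilon^2}\right).$$

If $s=k$, this is $O(\log(k/\beta)/(\eta^6\varepsilon^2))$. Otherwise $s\ge e^{\tau/72}/2$. Since $\log(s/\beta)=O(\sqrt s\log(1/\beta))$, the total is then $O(ke^{-\tau/144}\log(1/\beta)/(\eta^6\varepsilon^2))$.

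In both cases, apply Theorem 3.2 to a minimizer $f^*$ of $L$ and use $L(\hat f)\le L(f^*)+d(\hat f,f^*)$. ∎

## D Proof of Theorem 5.1

Each user computes a proxy $Q$ for $B=\mathcal F$. By (2.1), $r(f)\le L(f)+\alpha/4$ for all $f\in\mathcal F$.

We estimate $r$ by hyperplane rounding [Cha02], which here acts as a factorization mechanism in the sense of [ENU20]. For each user, publicly draw independent standard Brownian motions $(W_x)_{x\in\mathcal X}$, and set $G(q)=\sum_xW_x(q(x))$. This is a centered Gaussian process with unit variances and

$$\mathbb E\,G(q)G(f)=\sum_x\min\{q(x),f(x)\}=1-d(q,f).$$

Consequently,

$$\mathbb E[\operatorname{sign}(G(q))\,G(f)]=\sqrt{2/\pi}\,(1-d(q,f)).$$

Let $Y$ be the user's report of $\operatorname{sign}(G(Q))$. Then $1-\sqrt{\pi/2}\,Y\,G(f)$ has mean $r(f)$. It is sub-Gaussian with parameter $O(1/\varepsilon)$, because $|Y\,G(f)|=c_\varepsilon|G(f)|$.

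Averaging over $O(\log(k/\beta)/(\alpha^2\varepsilon^2))$ users gives estimates with $|\hat r(f)-r(f)|\le\alpha/8$ for all $f\in\mathcal F$, with probability at least $1-\beta$. Assume this event and fix $f^*\in\mathcal F$.

**Proper output.** Let $\hat f$ minimize $\hat r$. Then

$$d(\hat f,f^*)\le r(\hat f)+r(f^*)\le2r(f^*)+\alpha/4\le2L(f^*)+\alpha.$$

**Improper output.** Let $\hat q$ be any distribution with $d(\hat q,f)\le\hat r(f)+\alpha/8$ for all $f\in\mathcal F$. One exists on our event, since $\mathbb E\,Q$ satisfies these constraints by convexity. Then

$$d(\hat q,f^*)\le r(f^*)+\alpha/4\le L(f^*)+\alpha/2.$$

This leaves room for the additional $\alpha/2$ from Appendix A.1. Both claims follow from the triangle inequality when $f^*$ minimizes $L$. ∎

## E Missing proofs from Section 6

We use a standard contraction argument; compare [DJW18, DR19, ACST23]. Write $Z_P$ for the law of the transcript when the users' data sets are i.i.d. with law $P$.

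**Lemma E.1.** *Fix a user-level $\varepsilon$-LDP protocol and a law $P$. For each user $u$ and transcript $z$, there is a function $\psi_{u,z}$ with values in $[e^{-\varepsilon},e^\varepsilon]$ and $P[\psi_{u,z}]=1$ such that, for every law $P'$,*

$$\mathrm{KL}(Z_P\|Z_{P'})\le2\sum_{u=1}^n\mathbb E_{z\sim Z_P}\big(P'[\psi_{u,z}]-1\big)^2\le18\,n\varepsilon^2\,d(P,P')^2.$$

*Proof.* Condition on the public randomness. Given data sets $y_1,\dots,y_n$, the probability of a transcript $z$ factors as $\prod_uw_{u,z}(y_u)$. For every possible $z$, privacy implies that any two values of $w_{u,z}$ have ratio at most $e^\varepsilon$.

Put $\psi_{u,z}=w_{u,z}/P[w_{u,z}]$ and $\Delta_{u,z}=P'[\psi_{u,z}]-1$. Then

$$Z_{P'}(z)/Z_P(z)=\prod_u(1+\Delta_{u,z}).$$

The measure $Z_P(z)(1+\Delta_{u,z})$ is the law of the transcript when only user $u$ switches to $P'$. Hence $\mathbb E_{Z_P}\Delta_{u,z}=0$.

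The first inequality now follows from $-\log(1+x)\le-x+2x^2$ for $x\ge e^{-1}-1$. The second holds because the range of $\psi_{u,z}$ has length at most $3\varepsilon$. ∎

If a protocol distinguishes $P$ from $P'$ with both error probabilities at most $\beta\le1/3$, data processing gives

$$\mathrm{KL}(Z_P\|Z_{P'})\ge(1-2\beta)\log\frac{1-\beta}\beta=\Omega(\log(1/\beta)).\tag{E.1}$$

### E.1 Proof of Theorem 6.1

We use the biased-coordinate family underlying the bounds of [DR19, GKK+20]. Let $f_0$ be uniform on $\{\pm1\}^{k-1}$, and let $f_i(x)=(1+6\alpha x_i)f_0(x)$ for $1\le i<k$. All pairwise distances equal $3\alpha$, so an $\alpha$-accurate output identifies $h$.

Let $P_i=f_i^{\otimes m}$ and $\ell_i=P_i/P_0-1$. Under $P_0$, the functions $\ell_1,\dots,\ell_{k-1}$ are independent and have mean zero. They are therefore orthogonal, and

$$P_0[\ell_i^2]=(1+36\alpha^2)^m-1\le e^{36m\alpha^2}-1.$$

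Apply Lemma E.1 with $P=P_0$. Each $\psi=\psi_{u,z}$ satisfies $P_i[\psi]-1=P_0[\ell_i(\psi-1)]$ and $|\psi-1|\le2\varepsilon$. Bessel's inequality gives

$$\sum_{i=1}^{k-1}\mathrm{KL}(Z_{P_0}\|Z_{P_i})\le8n\varepsilon^2\big(e^{36m\alpha^2}-1\big).$$

By (E.1), the left side is $\Omega(k\log(1/\beta))$. This proves the first term of the bound.

Lemma E.1 also bounds every pairwise divergence by $18n\varepsilon^2$. So (E.1) gives $n\varepsilon^2=\Omega(\log(1/\beta))$, and Fano's inequality gives $18n\varepsilon^2\ge\frac23\log k-\log2$. Together these prove the second term. ∎

### E.2 Proof of Theorem 6.2

We combine the hidden perturbations of [BKM19, AACS26] with a nearly balanced mixture of two kinds of users. Let

$$K=\lfloor\min\{1/\eta,1/\sqrt\alpha\}\rfloor\ge8,\qquad\gamma=2/K,\qquad N=Km^2.$$

**The hypotheses.** The domain is $\{1,2\}\times[N]\times[K]$. We call $\{i\}\times\{j\}\times[K]$ the cell $(i,j)$. Measure probability in units of $1/(NK(2K-1))$.

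The hypothesis $f_i$ puts $K$ units on each point with first coordinate $i$, and $K-1$ units on each other point. Thus $D=d(f_1,f_2)=1/(2K-1)$.

**Disguises.** A *disguise* $\tilde f_1$ of $f_1$ is drawn as follows. For each $j$, choose a uniformly random point of cell $(1,j)$ and move its $K$ units to a uniformly random point of cell $(2,j)$. All choices are independent.

For each $j$, the disguise exceeds $f_2$ by one unit on $K-1$ points of cell $(1,j)$, and by $K-1$ units on one point of cell $(2,j)$. Therefore

$$d(\tilde f_1,f_1)=D,\qquad d(\tilde f_1,f_2)=2D(1-1/K).$$

Every cell has the same mass under $\tilde f_1$ as under $f_2$. Moreover, samples from a random disguise that fall in distinct cells have independent uniform positions within those cells. So the law of $m$ samples from a random disguise is within the collision probability, at most $m^2/(2N)$, of $f_2^{\otimes m}$.

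**The populations.** Under $\mathcal H_1$, a user's distribution is $f_1$ with probability $1/2+\gamma$, and otherwise a fresh disguise of $f_1$. Define $\mathcal H_2$ symmetrically. Under $\mathcal H_1$,

$$L(f_1)=(1/2-\gamma)D,\qquad L(f_2)\ge(3/2-\gamma-1/K)D.$$

It follows that

$$L(f_2)-(3+\eta)L(f_1)\ge\Big(2\gamma-\frac1K-\frac\eta2\Big)D\ge\frac{5D}{2K}>\frac1{K^2}\ge\alpha.$$

The selector must therefore return $f_i$ under $\mathcal H_i$ with probability at least $1-\beta$.

The laws of one user's data under the two populations are within $2\gamma+m^2/N=5/K$ in total variation. Lemma E.1 and (E.1) now give $n=\Omega(K^2/\varepsilon^2)$. ∎
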